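\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{\LARGE \bf A Short Proof of Exponentially Fast Learning\\
in Gossip Networks Using Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper we give a short proof of the theorem of Shahrampour and
Jadbabaie that agents running dual averaging over a gossip network
learn the true state exponentially fast, at a rate given by an average
Kullback-Leibler divergence. We add to each agent's log-likelihood
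ratio a constant, chosen so that all agents have the same expected
drift. By convexity, the Chernoff bound for a single agent then applies
to the whole network. The proof involves no product of communication
matrices, no consensus theorem and no mixing estimate. Under the
original assumptions, it also improves the failure probability from
$O(1/t)$ to one that is exponentially small in $t$.
\end{abstract}

\section{Introduction}

In distributed estimation and social learning, a group of agents must
identify an unknown state that none of them may be able to identify
alone. A much studied solution has each agent average its accumulated
log-likelihoods with those of its neighbors
\cite{rad,SJ,SRJ,NOU,LJS}. Shahrampour and Jadbabaie \cite{SJ} obtained
such a rule from dual averaging and analyzed it under randomized
gossip. Their main result \cite[Theorem~7]{SJ} is that the belief in
the false states after $t$ steps is at most
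$\mathcal K e^{(-D+\epsilon)t}$, where $D$ is the average
Kullback-Leibler (KL) divergence between the truth and its nearest
competitor. The bound is asserted for large $t$, with probability at
least $1-4C/(\epsilon^2t)$, when the log-likelihoods have finite
variance.

The proof in \cite{SJ} expands the iterates as sums of past
observations weighted by products of random matrices. It combines a
variance bound with a theorem on almost sure convergence of these
products, Ces\`aro averaging and Chebyshev's inequality. Later work on
random networks starts from the same expansion. The shortest
finite-time argument known to us is that of Shahrampour, Rakhlin and
Jadbabaie \cite[Proposition~2]{SRJa}. It requires bounded
log-likelihoods, and uses McDiarmid's inequality and a mixing lemma
from \cite{SRJ}.\footnote{In both \cite{SJ} and \cite{SRJa} the
fluctuations are estimated with the communication matrices held fixed.
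The conditional mean is then itself random, and a further estimate is
needed to bound its deviation at the stated rate. Our proof never
conditions on the network.} For a related protocol, \.Inan, Kayaalp,
Telatar and Sayed \cite{inan} obtain the almost sure rate from a
covariance estimate for the weights, martingale convergence and
truncation. Bajovi\'c \cite{bajovic} derives large deviation bounds from
those of the matrix products, assuming that all exponential moments
are finite. One can also bound the network average and the
disagreement separately in mean square, as for running consensus
\cite{braca}, at the price of a polynomial failure probability. Each of
these routes needs one argument for the signals and another for the
mixing of the network.

The goal of this paper is to prove the theorem of \cite{SJ} without
any analysis of mixing. The key observation is that averaging cannot
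increase the largest of the agents' exponential moments. This would
settle the matter if all agents were equally informative. They are
not, but they can be made to look so: we give each agent a constant
offset, found by solving one linear system, after which all agents have
the same expected drift. Connectivity is needed only to ensure that the
system has a solution.

The ingredients are classical. The linear system is the Poisson
equation of a Markov chain, which Glynn and Ormoneit \cite{GO} used to
extend Hoeffding's inequality to Markov chains. Bounds through
fractional moments of a likelihood ratio go back to Chernoff
\cite{chernoff}, and Nedi\'c, Olshevsky and Uribe \cite{NOUb} use such
moments, together with Jensen's inequality, in distributed learning. Our
contribution is to apply the offset and convexity directly to one step
of the random recursion, so that the recursion never has to be solved.

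Section II describes the model. Section III reduces the beliefs to
log-likelihood ratios. Section IV proves the theorem, and Section V
concludes. No result from the papers above is used in the proofs.

\section{Preliminaries}

The model and the assumptions are those of \cite{SJ}.

\subsection{Agents and Signals}

There are $n$ agents and $m\ge2$ states
$\Theta=\{\theta_1,\dots,\theta_m\}$, of which $\theta_1$ is the true
one. Agent $i$ has a prior $\mu_{i,0}$ with positive entries. In slot
$t=0,1,\dots$ it observes a signal $s_i^t$, whose density under
$\theta_j$ is $\ell_i(\cdot|\theta_j)>0$. The signals are drawn under
$\theta_1$, independently across agents and i.i.d.\ in time. We assume
\begin{description}
\item[A1.] For each $j\ge2$, there is an agent whose signal has
different laws under $\theta_j$ and $\theta_1$.
\item[A2.] Every $\log\ell_i(s_i^t|\theta_j)$ has finite variance.
\end{description}

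\subsection{Communication Structure}

In slot $t$, a uniformly chosen agent $i$ calls a neighbor $k$ with
probability $P_{ik}$, and the two average their data. The corresponding
matrix is
\[
W(t)=I-\tfrac12(\mathbf e_i-\mathbf e_k)(\mathbf e_i-\mathbf e_k)^T .
\]
These matrices are symmetric, stochastic, i.i.d., and independent of
the signals. Writing $\bar W=\E[W(t)]$, we assume
\begin{description}
\item[A3.] The network is connected, and the second largest eigenvalue
of $\bar W$ has modulus less than one.
\end{description}
The kernel of the symmetric matrix $\bar W-I$ is therefore spanned by
the all-ones vector $\one$, and so
\begin{align}
\operatorname{range}(\bar W-I)=\{v\in\Real^n:\one^Tv=0\}.
\label{range}
\end{align}
This is the only consequence of (A3) that we use.

\subsection{Problem Setup}

We wish to bound $1-\mu_{i,t}(\theta_1)$, where $\mu_{i,t}$ is the
belief of agent $i$ at time $t$, in terms of the following quantity.

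\begin{definition}
The \emph{average discrimination information} against $\theta_j$ is
\[
D(\theta_j)=\frac1n\sum_{i=1}^n
\E\bigg[\log\frac{\ell_i(s_i^t|\theta_1)}{\ell_i(s_i^t|\theta_j)}\bigg].
\]
\end{definition}

This is an average of KL divergences. It is finite by (A2), and
positive for $j\ge2$ by (A1). We label the false states so that
$D(\theta_2)\le\dots\le D(\theta_m)$.

\section{Beliefs via Dual Averaging}

The algorithm of \cite{SJ} is dual averaging with unit stepsize and a
KL proximal function. Agent $i$ starts from $z_{i,0}=0\in\Real^m$ and
computes
\begin{align}
z_{i,t+1}(\theta_j)&=\sum_{k=1}^nW_{ik}(t)z_{k,t}(\theta_j)
+\log\ell_i(s_i^t|\theta_j),\label{dual}\\
\mu_{i,t}&=\operatorname*{argmin}_{p\in\Delta\Theta}
\big\{D_{KL}(p\|\mu_{i,0})-p^Tz_{i,t}\big\},\label{primal}
\end{align}
where $\Delta\Theta$ is the set of distributions on $\Theta$. The
minimizer has the familiar Gibbs form. As in \cite{SJ}, this reduces
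the problem to the differences of the dual variables.

\begin{proposition}\label{gibbs}
Let $\mathcal K=(m-1)\max_k\mu_{i,0}(\theta_k)/\mu_{i,0}(\theta_1)$.
Then
\[
1-\mu_{i,t}(\theta_1)\le
\mathcal K\max_{j\ge2}e^{z_{i,t}(\theta_j)-z_{i,t}(\theta_1)}.
\]
\end{proposition}

\begin{proof}
Let $\nu(\theta_j)=\mu_{i,0}(\theta_j)e^{z_{i,t}(\theta_j)}/N$, where
$N$ normalizes $\nu$. The objective in \eqref{primal} equals
$D_{KL}(p\|\nu)-\log N$, so $\mu_{i,t}=\nu$. Now sum over $j\ge2$ and
use $N\ge\mu_{i,0}(\theta_1)e^{z_{i,t}(\theta_1)}$.
\end{proof}

\section{Learning over the Network}

\subsection{Concentration Analysis}

We first show that the usual exponential moment bound for a sum of
centered variables survives when the partial sums are averaged between
steps. The lemma does not require connectivity, and it allows the
increment $y_t$ to depend on $W(t)$.

\begin{lemma}\label{mgf}
Let $x_{t+1}=W(t)x_t+y_t$ in $\Real^n$, where the pairs $(W(t),y_t)$
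are i.i.d.\ and $x_0$ is a fixed vector with nonpositive entries.
Suppose that $\E[y_{i,t}]=0$ and $\E[y_{i,t}^2+e^{y_{i,t}}]\le c$ for
all $i$. Then for all $i$, all $t\ge0$ and all $a\in[0,1]$,
\[
\E[e^{ax_{i,t}}]\le e^{ca^2t}.
\]
\end{lemma}

\begin{proof}
The quantity $e^{au}-1-au$ is at most $a^2u^2$ for $u\le0$, by Taylor's
formula, and at most $a^2e^u$ for $u\ge0$, by the power series. Hence
$\E[e^{ay_{i,t}}]\le1+ca^2\le e^{ca^2}$.

The claim holds at $t=0$. Suppose that it holds at time $t$ for all
agents. Each row of $W(t)$ is a probability vector, and $x_t$ is
independent of $(W(t),y_t)$. Convexity of the exponential thus gives
\begin{align}
\E[e^{ax_{i,t+1}}]
&\le\sum_{k=1}^n\E\big[W_{ik}(t)e^{ay_{i,t}}\big]\,\E[e^{ax_{k,t}}]
\label{step}\\
&\le\E[e^{ay_{i,t}}]\,e^{ca^2t}\le e^{ca^2(t+1)},\notag
\end{align}
which completes the induction.
\end{proof}

\subsection{Learning Rate Analysis}

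We now choose the offsets that bring \eqref{dual} into the form
required by Lemma~\ref{mgf}.

\begin{theorem}\label{rate}
Under (A1)--(A3), there are constants $B,c>0$ such that, for every
agent $i$, every $\epsilon>0$ and every $t\ge1$, the beliefs
\eqref{dual}--\eqref{primal} satisfy
\begin{align}
\big|\mu_{i,t}(\theta_1)-1\big|\le
\mathcal K\exp[(-D(\theta_2)+\epsilon)t]\label{main}
\end{align}
with probability at least $1-\delta(\epsilon,t)$, where
\begin{align}
\delta(\epsilon,t)=B\exp\Big(-\frac{\epsilon^2t}{4c}\Big)
\le\frac{4Bc}{\epsilon^2t}.\label{delta}
\end{align}
\end{theorem}

\begin{proof}
Since $\mathcal K\ge1$, the bound \eqref{main} is trivial unless
$\epsilon<D(\theta_2)$, which we assume. Fix $j\ge2$ and define
$r_t\in\Real^n$ by
\[
r_{i,t}=\log\frac{\ell_i(s_i^t|\theta_j)}{\ell_i(s_i^t|\theta_1)}
+D(\theta_j).
\]
The entries of $\E[r_t]$ sum to zero, so by \eqref{range} there is a
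vector $h$ with
\begin{align}
(\bar W-I)h=\E[r_t].\label{poisson}
\end{align}
Subtracting a multiple of $\one$, we may take $h\le0$. Put
\[
x_{i,t}=z_{i,t}(\theta_j)-z_{i,t}(\theta_1)+tD(\theta_j)+h_i .
\]
Then $x_0=h$. Since $W(t)\one=\one$, the update \eqref{dual} gives
$x_{t+1}-h=W(t)(x_t-h)+r_t$, that is,
\[
x_{t+1}=W(t)x_t+y_t,\qquad y_t=r_t-(W(t)-I)h .
\]

By \eqref{poisson}, $\E[y_t]=0$. Moreover, $\E[r_{i,t}^2]$ is finite by
(A2), and $\E[e^{r_{i,t}}]=e^{D(\theta_j)}$ because a likelihood ratio
has mean one. As $y_t-r_t$ is bounded, Lemma~\ref{mgf} applies with a
finite $c$. We take one $c\ge D(\theta_2)$ that serves for all $j$.
Markov's inequality with $a=\epsilon/(2c)\le1$ now yields
\begin{align*}
&\Prob\big(z_{i,t}(\theta_j)-z_{i,t}(\theta_1)>
(-D(\theta_j)+\epsilon)t\big)\\
&\qquad=\Prob(x_{i,t}>\epsilon t+h_i)\\
&\qquad\le e^{-ah_i-a\epsilon t+ca^2t}
\le e^{-h_i}e^{-\epsilon^2t/(4c)}.
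\end{align*}

Let $B$ be the sum of the numbers $e^{-h_i}$ over all $i$ and all
$j\ge2$ (the vector $h$ depends on $j$). With probability at least
$1-Be^{-\epsilon^2t/(4c)}$, none of these events occurs. In that case
Proposition~\ref{gibbs} and $D(\theta_j)\ge D(\theta_2)$ give
\eqref{main} for all agents at once. The inequality in \eqref{delta}
follows from $e^{-u}\le1/u$ for $u>0$.
\end{proof}

Theorem~\ref{rate} contains \cite[Theorem~7]{SJ}, with the same
$\mathcal K$ and the same rate. The failure probability
$4C/(\epsilon^2t)$ given there is valid for all $t$ with $C=Bc$. Since
\eqref{delta} decays exponentially, it is also valid with \emph{any}
prescribed $C>0$ once $t$ is large enough. Furthermore,
$\delta(\epsilon,t)$ is summable in $t$, so the Borel--Cantelli lemma
gives
\[
\limsup_{t\to\infty}\frac1t\log\big(1-\mu_{i,t}(\theta_1)\big)
\le-D(\theta_2)\quad\text{almost surely}.
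\]
The consistency result \cite[Theorem~5]{SJ} therefore follows too, with
almost sure convergence in place of convergence in probability.

\section{Conclusion}

We proved that gossip dual averaging learns exponentially fast by
solving one linear system, \eqref{poisson}, and iterating one convexity
inequality, \eqref{step}. The randomness of the signals and that of the
network are handled in the same step. The failure probability is
exponentially small although only variances are assumed finite, because
the theorem concerns only the upper tail of a log-likelihood ratio, and
that tail always has an exponential moment.

The argument does not use independence across agents. It uses symmetry
of the matrices only in \eqref{range}. For i.i.d.\ row-stochastic
matrices whose mean is irreducible with stationary distribution $\pi$,
the range of $\bar W-I$ is $\{v:\pi^Tv=0\}$, and the same proof works
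with the weights $\pi_i$ in place of $1/n$ in $D(\theta_j)$. We have not
optimized $B$ and $c$, which depend on the network through $h$ and can
be large when it is poorly connected. The dependence on topology is
studied, for bounded log-likelihoods, in \cite{SRJ,NOU}.

\end{document}
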